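# MINIMIZATION OF A CONVEX FUNCTION AT OPTIMAL RATES: A TRUST REGION CONJUGATE SUBGRADIENT METHOD WITHOUT RESTARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a method for minimizing a finite convex function on $R^n$ that has a minimizer. It combines a trust region ratio test with a conjugate subgradient recurrence and is never restarted. An iteration uses at most two function values and one subgradient. The method is given no smoothness or growth constant, no optimal value and no accuracy. We prove that the whole sequence of iterates converges to a minimizer. Suppose also that the initial target decrease $v_0$ is at most the initial gap $\delta_0$. Then, apart from $O(\log(\delta_0/v_0))$ additional iterations, the same method attains the optimal dimension-free deterministic complexity for every concave modulus of continuity of the subdifferential. It does so as well for Hölder smoothness of any order combined with growth of any order $q\ge2$.

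**Keywords:** non-smooth convex optimization, trust region method, conjugate subgradient method, universal methods, oracle complexity.

## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f:R^n\to R$ is convex, possibly nondifferentiable, and has a nonempty set $X^*$ of minimizers. The optimal value is $f^*$.

Wolfe [25] and Lemaréchal [13] carried conjugate gradients over to (1.1) by moving against a short convex combination of subgradients. This combination becomes obsolete as the iterates move, so it is discarded from time to time; see [10] for a later variant. Gardašević-Filipović and Djuranović-Miličić [5] combined the method with a trust region technique. They proved that bounded iterates have an optimal accumulation point. They also suggested that the combination is faster than conjugate subgradients alone, but gave no rate. We ask how fast a combination of these two techniques can be.

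The best possible rates depend on the smoothness of $f$ and on its growth away from $X^*$. Nemirovskii and Nesterov [17] obtained them when the constants are known. Later work removes part of this knowledge in three ways.

(i) Universal methods [11], [19] adapt to the smoothness. They use a bounded feasible set or a prescribed accuracy, and they do not exploit growth.

(ii) Restart schemes exploit growth. Those in [24] use $f^*$ or a grid search, and the scheme in [22] runs logarithmically many copies of a method. For Lipschitz gradients there are sharper adaptive schemes [7], [12]. Recent bundle methods treat Hölder and piecewise smoothness [14], [15], [16].

(iii) Conjugate gradient type methods need few constants, but the classical ones are not optimal in the worst case [3], [18]. Optimal rates have been obtained by exact subspace searches [4], or by switching to accelerated gradient steps [8].

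The algorithm presented here differs from that of [5]. It keeps one aggregate subgradient, a bound on its norm, and a target decrease which plays the role of the trust region radius. The main idea is to lower the norm bound more slowly than old linearization errors are forgotten. The bound then never falls far below the slope of $f$ towards $X^*$, although that slope is unknown. This makes restarts unnecessary.

To describe the result, let $R=\operatorname{dist}(x_0,X^*)$ and $\delta_0=f(x_0)-f^*$. Let the initial target satisfy $0<v_0\le\delta_0$, and let $\omega$ be a concave modulus of continuity of $\partial f$ on a ball of radius $60R$ about the minimizer nearest to $x_0$. After $O(K+\log(\delta_0/v_0))$ iterations we have

$$f(x_k)-f^*\le 27\,\frac{R}{\sqrt K}\;\omega\!\left(\frac{R}{K^{3/2}}\right).$$

If $\omega(d)=Md^\nu$ and $f-f^*\ge\mu\operatorname{dist}(\cdot,X^*)^q$ on the initial level set, with $q\ge2$, the same run is faster. The orders of the number of iterations needed for accuracy $\epsilon<\delta_0$, apart from the term $\log(\delta_0/v_0)$, are as follows.

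| | no growth assumption | $q=2$ | $q\ge2,\ q>1+\nu$ |
|---|---|---|---|
| $\nu=0$ | $(MR/\epsilon)^2$ | $M^2/(\mu\epsilon)$ | $M^2\mu^{-2/q}\epsilon^{-2+2/q}$ |
| $\nu=1$ | $(MR^2/\epsilon)^{1/2}$ | $(M/\mu)^{1/2}\log(3\delta_0/\epsilon)$ | $M^{1/2}\mu^{-1/q}\epsilon^{-1/2+1/q}$ |

The intermediate values of $\nu$ are covered too. In high dimension no deterministic first order method does better, up to factors depending only on the exponents. We know of no earlier method, with or without restarts, that attains all these bounds together with neither problem constants nor an unbounded extra factor.

Several ingredients are classical. These are aggregation [9], Polyak's step [21] with a variable target [6], a gradient step taken from an extrapolated point [20], and the counting of successful and unsuccessful trust region steps [2].

Section 2 contains the preliminaries and Section 3 the algorithm. Section 4 proves convergence, the complexity bounds and a matching lower bound.

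## 2. THEORETICAL PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm. A vector $g$ belongs to the subdifferential $\partial f(y)$ if $f(x)\ge f(y)+\langle g,x-y\rangle$ for all $x$. Since $f$ is finite, $\partial f$ has nonempty values and is bounded on bounded sets [23]. The letter $C$ denotes an absolute constant, which may change between occurrences.

Let $B$ be a convex set. A nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ is a *modulus of $\partial f$ on $B$* if

$$\|g-g'\|\le\omega(d)\quad\text{whenever } y,y'\in B,\ \|y-y'\|\le d,\ g\in\partial f(y),\ g'\in\partial f(y').$$

We do not require $\omega(d)\to0$ as $d\to0$. Thus on a bounded set every $f$ has a constant modulus. We call $\omega$ *regular* if $\omega(d)/d$ is nonincreasing. Concave moduli, such as $Md^\nu$ with $0\le\nu\le1$ or $M+Ld$, are regular.

**Lemma 2.1.** *Let $\omega$ be a modulus of $\partial f$ on $B$. Let $y,z\in B$ and $g\in\partial f(y)$.*

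*(i) If $d=\|z-y\|>0$, then $f(z)\le f(y)+\langle g,z-y\rangle+d\,\omega(d)$.*

*(ii) If $z\in X^*$, $\rho>0$ and $\|y-z\|\le\rho$, then $\|g\|\le2N\omega(\rho/N)$ for every real $N\ge1$.*

*Proof.* For (i), take $g'\in\partial f(z)$ and use $f(z)-f(y)\le\langle g',z-y\rangle$. For (ii), divide $[y,z]$ into $\lceil N\rceil\le2N$ equal parts. Choose a subgradient at each division point, starting with $g$ and ending with $0$, and add the differences. □

The following standard facts are used only for the lower bound.

**Proposition 2.1.** *Let $h:R^n\to R$ be convex and 1-Lipschitz, let $r>0$, and put*

$$h^{r}(x)=\min_y\left\{h(y)+\frac1{2r}\|x-y\|^2\right\}.$$

*The minimum is attained within distance $r$ of $x$, and $h-r/2\le h^r\le h$. The function $h^r$ is convex and differentiable, and it has the same infimum and minimizers as $h$. Its gradient is $(1/r)$-Lipschitz and has norm at most 1.*

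*Proof.* See [1, Chapter 12]. □

## 3. A MODEL ALGORITHM

At iteration $k$ we store a point $x_k$, a convex combination $p_k$ of subgradients, a number $\sigma_k\ge\|p_k\|$, and a target decrease $v_k>0$. A trial point $x$ is judged by the ratio

$$r_k(x)=\frac{f(x_k)-f(x)}{v_k}$$

of the actual decrease to the target.

The first trial point lies in the direction $-p_k$, within the trust region of radius $v_k/\sigma_k$ about $x_k$. If it is rejected, we linearize $f$ there and try a step towards the level $f(x_k)-v_k$ of that linearization. If this point is rejected too, the new subgradient is merged into $p_k$.

We fix $\gamma=9/8$ and $\eta=1/100$.

**Algorithm**

- **Step 0:** Choose $x_0\in R^n$, $v_0>0$ and $\kappa\in(0,1/4]$. The default is $\kappa=1/6$. Compute $p_0\in\partial f(x_0)$ and stop if $p_0=0$. Set $\sigma_0=\|p_0\|$ and $k=0$.

- **Step 1:** Set
$$y_k=x_k-\frac{v_k}{\sigma_k^2}\,p_k .$$
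If $r_k(y_k)\ge3/4$, set $x_{k+1}=y_k$ and go to Step 3.

- **Step 2:** Compute any $g_k\in\partial f(y_k)$ and set
$$m_k=\max\{\|g_k\|,\sigma_k\},\qquad w_k=f(y_k)-f(x_k)+v_k,\qquad z_k=y_k-\frac{w_k}{m_k^2}\,g_k .$$
If $r_k(z_k)\ge3/4$, set $x_{k+1}=z_k$ and go to Step 3. Otherwise go to Step 4.

- **Step 3 (serious step):** Set $p_{k+1}=p_k$, $\sigma_{k+1}=\sigma_k$ and $v_{k+1}=\gamma v_k$. Increase $k$ by one and go to Step 1.

- **Step 4 (null step):** Set
$$\tau_k=\eta\,\frac{\sigma_k^2-\langle g_k,p_k\rangle}{m_k^2},\qquad p_{k+1}=(1-\tau_k)p_k+\tau_kg_k,\qquad \sigma_{k+1}^2=(1-\kappa\tau_k)\sigma_k^2 .$$
Set $x_{k+1}=x_k$ and $v_{k+1}=v_k/\gamma$. Increase $k$ by one and go to Step 1.

**Remark 1.** The shortest vector on the line through $p$ and $g$ gives $g$ the weight $(\|p\|^2-\langle g,p\rangle)/\|g-p\|^2$. This is the weight in Wolfe's two-term recurrence. Step 4 uses a damped form of it, with $\sigma_k$ in place of $\|p_k\|$. There is no line search and no subproblem, and an iteration takes $O(n)$ arithmetic operations.

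**Remark 2.** Convergence holds for every $v_0>0$. The optimal rates are stated for $v_0\le f(x_0)-f^*$, and a smaller $v_0$ costs only an additive logarithm. Any observed decrease $f(x_0)-f(x)>0$ is a valid choice. If an accuracy $\epsilon$ is prescribed, then either $v_0=\epsilon$ is valid or $x_0$ is already accurate enough.

## 4. CONVERGENCE PROOF

We assume $p_0\ne0$. Define affine functions $\ell_k$ with gradient $p_k$ as follows. Let $\ell_0(x)=f(x_0)+\langle p_0,x-x_0\rangle$. In a serious step let $\ell_{k+1}=\ell_k$, and in a null step let

$$\ell_{k+1}(x)=(1-\tau_k)\ell_k(x)+\tau_k\big(f(y_k)+\langle g_k,x-y_k\rangle\big).$$

We use the quantities

$$\delta_k=f(x_k)-f^*,\qquad e_k=f(x_k)-\ell_k(x_k),\qquad P_k=\|p_k\|^2/\sigma_k^2,$$

$$E_k=e_k+v_k(1+P_k),\qquad U_k=\delta_k+E_k .$$

Put $t_k=\langle g_k,p_k\rangle/\sigma_k^2$ when Step 2 is executed, and $u_k=(1-t_k)\tau_k$ in a null step. Finally, let $x^*$ be the point of $X^*$ nearest to $x_0$, and set

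$$\Delta=\max\{\delta_0,v_0\},\qquad R=\max\{\|x_0-x^*\|,\ v_0/\sigma_0\}.$$

Since $\delta_0\le\sigma_0\|x_0-x^*\|$, we have $\Delta\le\sigma_0R$. If $v_0\le\delta_0$, then $\Delta=\delta_0$ and $R=\operatorname{dist}(x_0,X^*)$.

When a proof concerns one iteration, we omit the index $k$ and write $+$ for $k+1$.

**Lemma 4.1.** *We have $P_k\le1$ for all $k$. Whenever Step 2 is executed,*

$$t_k<\tfrac34,\qquad 0<w_k\le(1-t_k)v_k,\qquad (1-t_k)\sigma_k\le2m_k. \tag{4.1}$$

*In a null step,*

$$0<\tau_k\le2\eta,\qquad u_k\ge\tau_k/4,\qquad P_{k+1}\le P_k-u_k+3\tau_k. \tag{4.2}$$

*Proof.* We have $P_0=1$, and serious steps do not change $P$. Suppose that $P\le1$ and that $y$ is rejected. The subgradient inequality gives

$$vt=\langle g,x-y\rangle\le f(x)-f(y)<\tfrac34v .$$

This proves the first two statements in (4.1). The third follows from $|t|\sigma\le\|g\|\le m$ and $\sigma\le m$.

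In a null step $\tau=\eta(1-t)\sigma^2/m^2$, so $0<\tau\le2\eta$ and $u\ge\tau/4$. Also $\tau^2\|g\|^2/\sigma^2\le\eta u$. Hence

$$\begin{aligned}
\frac{\|p_+\|^2}{\sigma^2}&\le(1-\tau)^2P+2\tau(1-\tau)t+\eta u\\
&=1-\tau^2-(1-\tau)^2(1-P)-(2-2\tau-\eta)u\\
&\le1-(1-\tau)^2(1-P)-u .
\end{aligned}$$

It follows that

$$(1-\kappa\tau)(1-P_+)\ge(1-\tau)^2(1-P)+u-\kappa\tau .$$

The right side is nonnegative because $u\ge\tau/4\ge\kappa\tau$. Thus $P_+\le1$, and $1-P_+\ge1-P-2\tau+u-\kappa\tau$. This gives the last inequality in (4.2). □

Since $0<\tau_k<1$, every $\ell_k$ is a minorant of $f$. Therefore $e_k\ge0$, $E_k\ge v_k$, and

$$\langle p_k,x_k-\bar x\rangle\ge\delta_k-e_k\quad\text{for every }\bar x\in X^*. \tag{4.3}$$

**Lemma 4.2.** *In a serious step, $\delta_{k+1}\le\delta_k-\frac34v_k$ and $E_{k+1}\le E_k+\frac34v_k$. In a null step, $E_{k+1}\le(1-\tau_k)E_k$. Consequently $U_k$ is nonincreasing and $U_k\le3\Delta$.*

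*Proof.* In a serious step the bound on $\delta_+$ is the ratio test. If $x_+=y$, then $\langle p,x-x_+\rangle=vP\le v$. If $x_+=z$, then (4.1) gives

$$\langle p,x-x_+\rangle=vP+\frac{wt\sigma^2}{m^2}\le v+v\max\{0,t(1-t)\}\le\tfrac54v .$$

In both cases

$$e_+=e-\big(f(x)-f(x_+)\big)+\langle p,x-x_+\rangle\le e+\tfrac12v .$$

The term $v(1+P)$ increases by at most $2(\gamma-1)v=v/4$. This proves the bound on $E_+$.

In a null step, the error of the new linearization at $x$ is

$$f(x)-f(y)-\langle g,x-y\rangle=(1-t)v-w\le(1-t)v .$$

Hence $e_+\le(1-\tau)e+uv$. By (4.2),

$$v_+(1+P_+)\le v(1+P_+)-\tfrac19v\le v(1+P)-uv+3\tau v-\tfrac19v .$$

The terms $uv$ cancel when we add these inequalities. Using $1+P\le2$, we obtain

$$E_+\le(1-\tau)E+\left(5\tau-\tfrac19\right)v\le(1-\tau)E,$$

since $5\tau\le1/10$. Finally, $U_0=\delta_0+2v_0\le3\Delta$. □

The next lemma replaces the assumption that the iterates are bounded.

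**Lemma 4.3.** *For every $\bar x\in X^*$ the sequence*

$$\|x_k-\bar x\|^2+\frac83\,\frac{\delta_kE_k}{\sigma_k^2} \tag{4.4}$$

*is nonincreasing. In particular, $\|x_k-x^*\|\le3R$ for all $k$.*

*Proof.* A null step leaves $x$ and $\delta$ unchanged. It multiplies $E/\sigma^2$ by at most $(1-\tau)/(1-\kappa\tau)\le1$.

Consider a serious step. By (4.3),

$$\|y-\bar x\|^2\le\|x-\bar x\|^2-\frac{2v}{\sigma^2}(\delta-e)+\frac{v^2P}{\sigma^2}.$$

If $x_+=z$, then $\langle g,y-\bar x\rangle\ge f(y)-f^*\ge f(y)-f(z)\ge w-v/4$. Since $\sigma\le m$ and $\|g\|\le m$, this gives

$$\|z-\bar x\|^2-\|y-\bar x\|^2\le\frac{w}{m^2}\left(\frac v2-w\right)\le\frac{v^2}{16\sigma^2}.$$

So, whichever point is accepted,

$$\|x_+-\bar x\|^2\le\|x-\bar x\|^2-\frac{2v}{\sigma^2}(\delta-E). \tag{4.5}$$

On the other hand, Lemma 4.2 yields

$$\delta_+E_+\le\delta_+E+\tfrac34v\delta_+\le\delta E+\tfrac34v(\delta-E).$$

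Multiply this by $8/(3\sigma^2)$ and add (4.5). This proves monotonicity. For $\bar x=x^*$ the initial value of (4.4) is at most $R^2+\frac{16}3\delta_0v_0/\sigma_0^2\le\frac{19}3R^2\le9R^2$. □

Growth will enter through the following notion. A nondecreasing function $\rho:(0,\infty)\to(0,\infty)$ is a *radius function* for the run if:

- $\rho(s)/s^{1-3\kappa}$ is nonincreasing;
- $\operatorname{dist}(x_k,X^*)\le\rho(\delta_k)$ whenever $\delta_k>0$;
- $\Delta\le\sigma_0\rho(\Delta)$.

The third condition follows from the second when $v_0\le\delta_0$. By Lemma 4.3, the constant $3R$ is always a radius function. The algorithm does not use $\rho$.

Given a radius function, put $\phi(s)=s/\rho(s)$. Then $\phi$ is increasing, and

$$\lambda\,\phi(s)\le\phi(\lambda s)\le\lambda^{3\kappa}\phi(s)\qquad(0<\lambda\le1). \tag{4.6}$$

The number $\phi(s)$ bounds from below the average slope of $f$ between an iterate with gap $s$ and $X^*$. We now show that $\sigma_k$ keeps up with it.

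**Lemma 4.4.** *For every radius function and every $k$,*

$$\phi(U_k/3)\le2\sigma_k. \tag{4.7}$$

*Moreover, all points $x_k,y_k,z_k$ lie in the closed ball $B$ of radius $60R$ about $x^*$.*

*Proof.* For $k=0$ we have $\phi(U_0/3)\le\phi(\Delta)\le\sigma_0$. Serious steps preserve (4.7), by Lemma 4.2.

Consider a null step and assume (4.7). We claim that there is $s>0$ with

$$\phi(s)\le2\sigma,\qquad U_+/3\le(1-\tau/3)s. \tag{4.8}$$

If $\phi(U/2)\le2\sigma$, take $s=U/2$.

Suppose instead that $\phi(U/2)>2\sigma$. Then $\delta\le2E$. Indeed, $\delta>2E$ would give $\delta>U/2$, hence $\phi(\delta)>2\sigma$, that is, $\sigma\rho(\delta)<\delta/2$. But then (4.3) would give

$$\delta\le e+\sigma\operatorname{dist}(x,X^*)\le E+\sigma\rho(\delta)<\delta .$$

Thus $E\ge U/3$. By Lemma 4.2, $U_+\le U-\tau E\le(1-\tau/3)U$, so $s=U/3$ satisfies (4.8).

Now (4.6), (4.8) and $3\kappa\le1$ imply

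$$\phi(U_+/3)\le(1-\tau/3)^{3\kappa}\,2\sigma\le(1-\kappa\tau)\,2\sigma\le2\sigma_+ .$$

This proves (4.7).

With $\rho\equiv3R$ we obtain $v_k\le U_k\le18R\sigma_k$. Hence $\|y_k-x_k\|\le v_k/\sigma_k\le18R$. By (4.1), $\|z_k-y_k\|\le w_k/m_k\le2v_k/\sigma_k\le36R$. The last assertion now follows from Lemma 4.3. □

The following theorem is the main result.

**Theorem 4.1.** *Let $\omega$ be any modulus of $\partial f$ on $B$, and let $\rho$ be any radius function. Put $\Delta_j=2^{-j}\Delta$ and $\rho_j=\rho(\Delta_j)$. Let $J\ge1$, and let $T_0,\dots,T_{J-1}\ge1$ be real numbers such that*

$$\frac{\rho_j}{\sqrt{T_j}}\;\omega\!\left(\frac{\rho_j}{T_j^{3/2}}\right)\le\Delta_j. \tag{4.9}$$

*Then $f(x_k)-f^*\le3\Delta_J$ for all*

$$k\ge\frac C\kappa\sum_{j=0}^{J-1}T_j+C\log\frac{\Delta}{v_0}, \tag{4.10}$$

*where $C$ is an absolute constant.*

*Proof.* It suffices to bound the length of any finite initial segment of iterations on which $U_k>3\Delta_J$. Say that iteration $k$ belongs to phase $j$ if $3\Delta_{j+1}<U_k\le3\Delta_j$. The phases $0,\dots,J-1$ are consecutive, and some may be empty. By (4.6) and (4.7),

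$$\sigma_k\ge\frac{\Delta_j}{4\rho_j}\quad\text{in phase } j. \tag{4.11}$$

Put $\bar v_j=\Delta_j/T_j$ and $\bar d_j=\rho_j/T_j^{3/2}$. Then (4.9) reads $\omega(\bar d_j)\le\bar v_j/\bar d_j$. We divide the iterations of phase $j$ into four types.

*(a) Serious steps with $v_k>\bar v_j/\gamma$.* Each lowers $\delta_k$ by at least $\frac23\bar v_j$. Since $\delta_k\le3\Delta_j$, the phase contains at most $\frac92T_j$ of them.

*(b) Null steps with $\|g_k\|\ge\sigma_k$ and $v_k<\gamma\bar v_j$.* Here $m=\|g\|$. Let $d=\|z-y\|=w/m$. By Lemma 2.1(i),

$$f(z)\le f(y)-w+d\,\omega(d)=f(x)-v+d\,\omega(d).$$

Since $z$ was rejected, $d\,\omega(d)>v/4$.

If $d\le\bar d_j$, this gives $d/v\ge\bar d_j/(4\bar v_j)$. If $d>\bar d_j$, the same bound holds because $v<4\bar v_j$. By (4.1) we have $d/v\le(1-t)/m$. Therefore

$$\frac{u}{\sigma^2}=\eta\,\frac{(1-t)^2}{m^2}\ge\frac{\eta\,\bar d_j^{\,2}}{16\,\bar v_j^{2}}=\frac{\eta\,\rho_j^2}{16\,\Delta_j^2\,T_j}. \tag{4.12}$$

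To count these steps, consider

$$Z_k=\frac{1-P_k+3/\kappa}{\sigma_k^2}>0 .$$

Serious steps leave $Z_k$ unchanged. In any null step, (4.2) and $\sigma_+^{-2}\ge(1+\kappa\tau)\sigma^{-2}$ give

$$Z_+\ge\frac{1-P+u-3\tau}{\sigma^2}+\frac{3(1+\kappa\tau)}{\kappa\sigma^2}=Z+\frac u{\sigma^2}.$$

By (4.11), $Z_k\le64\rho_j^2/(\kappa\Delta_j^2)$ throughout the phase. Comparing with (4.12), we see that the phase contains at most $1+1024\,T_j/(\eta\kappa)$ steps of type (b).

*(c) Null steps with $\|g_k\|<\sigma_k$.* Here $\tau=\eta(1-t)\ge\eta/4$, so $\sigma^2$ is multiplied by at most $\exp(-\kappa\eta/4)$. We count these steps over all phases together.

Since $\|x_0-x^*\|\le\rho_0$, Lemma 2.1(ii) and (4.9) give

$$\sigma_0\le2T_0^{3/2}\,\omega(\bar d_0)\le2T_0^2\Delta/\rho_0 .$$

By (4.11), $\sigma_k\ge2^{-J}\Delta/(4\rho_0)$ on the whole segment. Hence there are at most

$$1+\frac8{\kappa\eta}\ln\left(2^{J+3}T_0^2\right)\le\frac C\kappa\,(J+T_0)$$

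steps of type (c).

*(d) The remaining steps.* Each is either a serious step with $v_k\le\bar v_j/\gamma$ or a null step with $v_k\ge\gamma\bar v_j$. Put

$$\Lambda_j(v)=\left|\log_\gamma(v/\bar v_j)\right| .$$

In phase $j$, a step of type (d) lowers $\Lambda_j(v_k)$ by one, and any other step raises it by at most one. Moreover,

$$\Lambda_0(v_0)\le\log_\gamma\frac{\Delta T_0}{v_0},\qquad \Lambda_{j+1}(v)\le\Lambda_j(v)+\log_\gamma(2T_jT_{j+1}).$$

The functions $\Lambda_j$ are nonnegative. So the total number of steps of type (d) exceeds the total number of the other steps by at most

$$\log_\gamma\frac\Delta{v_0}+2\sum_{j<J}\log_\gamma(2T_j).$$

Adding the four counts and using $T_j\ge1$ gives (4.10). □

**Theorem 4.2.** *For every $x_0$, every $v_0>0$ and every $\kappa\in(0,1/4]$, the algorithm either stops at a minimizer in Step 0, or the whole sequence $\{x_k\}$ converges to a point of $X^*$.*

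*Proof.* Apply Theorem 4.1 with $\rho\equiv3R$ and a constant modulus on $B$. Suitable $T_j$ exist for every $j$, so $f(x_k)\to f^*$. The sequence is bounded by Lemma 4.3, and its accumulation points belong to $X^*$.

Let $x'$ and $x''$ be two accumulation points. The second term of (4.4) does not depend on $\bar x$, so $\|x_k-x'\|^2-\|x_k-x''\|^2$ converges. Along suitable subsequences its limits are $-\|x'-x''\|^2$ and $\|x'-x''\|^2$. Hence $x'=x''$. □

We now make the rates explicit.

**Corollary 4.1.** *Let $\kappa=1/6$ and $v_0\le\delta_0$, and let $\omega$ be a regular modulus of $\partial f$ on $B$. For every $K\ge1$ and all $k\ge C\big(K+\log(\delta_0/v_0)\big)$,*

$$f(x_k)-f^*\le27\,\frac R{\sqrt K}\;\omega\!\left(\frac R{K^{3/2}}\right).$$

*Proof.* Take $\rho\equiv3R$ and put $H(T)=3RT^{-1/2}\omega(3RT^{-3/2})$. By regularity, $H(T)\le(K/T)^2H(K)$ for $1\le T\le K$. Also

$$\delta_0\le R\,\omega(R)\le H(1)\le K^2H(K).$$

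If $\delta_0\le H(K)$, then $\delta_k\le H(K)$ for all $k$. Otherwise, let $J$ be the least integer with $\Delta_J\le H(K)$, so that $J\le1+2\log_2K$. For $j<J$ the numbers

$$T_j=\max\left\{1,\ K\sqrt{H(K)/\Delta_j}\right\}$$

lie in $[1,K]$ and satisfy (4.9). Their sum is at most $J+K/(1-2^{-1/2})\le CK$. Theorem 4.1 gives $\delta_k\le3H(K)$. In both cases we finish by using $\omega(3d)\le3\omega(d)$. □

**Corollary 4.2.** *Let $v_0\le\delta_0$, and let $Md^\nu$ be a modulus of $\partial f$ on $B$, where $0\le\nu\le1$. Suppose that*

$$f(x)-f^*\ge\mu\operatorname{dist}(x,X^*)^q\quad\text{whenever } f(x)\le f(x_0), \tag{4.13}$$

*where $\mu>0$, $q>1$ and $q\ge1+\nu$. Suppose that $\kappa\le(q-1)/(3q)$; the default $\kappa=1/6$ satisfies this for all $q\ge2$. Put*

$$Q=\left(\frac M{\mu^{(1+\nu)/q}}\right)^{\frac2{1+3\nu}},\qquad \chi=\frac2{1+3\nu}\left(1-\frac{1+\nu}q\right).$$

*Then, for $0<\epsilon<\delta_0$, we have $f(x_k)-f^*\le\epsilon$ as soon as*

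$$k\ge C\log\frac{\delta_0}{v_0}+\frac{CQ}{\kappa}\cdot\begin{cases}\chi^{-1}\epsilon^{-\chi},& q>1+\nu,\\[2pt] \log(3\delta_0/\epsilon),& q=1+\nu.\end{cases}$$

*Proof.* The function $\rho(s)=(s/\mu)^{1/q}$ is a radius function, because $1/q\le1-3\kappa$. The numbers $T_j=Q\Delta_j^{-\chi}$ give equality in (4.9). They are at least one, since $\chi\ge0$ and $\delta_0\le MR^{1+\nu}\le M\rho_0^{1+\nu}$.

Take $J=\lceil\log_2(3\delta_0/\epsilon)\rceil$. If $\chi=0$, then $\sum_{j<J}T_j=QJ$. If $0<\chi\le2$, then

$$\sum_{j<J}T_j\le\frac{Q(3/\epsilon)^\chi}{1-2^{-\chi}}\le\frac{24\,Q}{\chi}\,\epsilon^{-\chi}.$$

Now apply Theorem 4.1. □

It remains to show that these rates are optimal. The construction below is the classical resisting oracle [18] combined with local smoothing, as in [26]. We include it to cover general moduli and the growth condition. The output of a method is counted as one of its queries.

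**Theorem 4.3.** *Let $\omega>0$ be nondecreasing, with $\omega(d)/d$ nonincreasing. Let $D>0$, let $T\ge1$ be an integer, let $n\ge2T$, and put*

$$s=\frac D{10\sqrt T}\;\omega\!\left(\frac D{T^{3/2}}\right).$$

*For every deterministic first order method whose first query is $x_0$, there is a differentiable convex function $f$ on $R^n$ such that:*

*(i) $\omega$ is a modulus of $\partial f$ on $R^n$, $\operatorname{dist}(x_0,X^*)\le D$, and $f(x_0)-f^*\le s$;*

*(ii) $\operatorname{dist}(x,X^*)\le2D\sqrt{(f(x)-f^*)/s}$ whenever $f(x)-f^*\le s$;*

*(iii) $f-f^*>s/2$ at each of the first $T$ queries.*

*Proof.* Assume $x_0=0$. Put $r=D/(10T^{3/2})$ and $G=\omega(10r)/10$, so that $s=GD/\sqrt T$.

When the method makes its $k$-th query $\xi_k$, choose a unit vector $a_k$ orthogonal to $\xi_1,\dots,\xi_k$ and to $a_1,\dots,a_{k-1}$. Define

$$h_k(x)=\max\left\{-\frac D{\sqrt T},\ \max_{i\le k}\big(\langle a_i,x\rangle-4ri\big)\right\},$$

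and answer with the value and gradient of $Gh_k^r$ at $\xi_k$. Let $h=h_T$ and $f=Gh^r$.

For $i\ge k$ we have $\langle a_i,\xi_k\rangle=0$. Therefore $h=h_k$ on the ball of radius $2r$ about $\xi_k$. By Proposition 2.1, $h^r=h_k^r$ near $\xi_k$, so all the answers are those of $f$.

The minimum of $h$ is $-D/\sqrt T$. It is attained at $-DT^{-1/2}\sum_ia_i$, a point of norm $D$. Thus $f^*=-s$, and $f(0)\le0$. Gradients of $f$ at points at most $d$ apart differ by at most $G\min\{2,d/r\}$. This is at most $\omega(d)$, by regularity for $d\le10r$ and by monotonicity for $d\ge10r$. So (i) holds.

Next,

$$f(\xi_k)\ge-G\left(4rT+\tfrac r2\right)\ge-0.45\,s,$$

which gives (iii).

Finally, lowering each of the $T$ coordinates $\langle a_i,y\rangle$ by $h(y)-\min h$ moves any point $y$ into $X^*$. Hence $\operatorname{dist}(y,X^*)\le\sqrt T\,(h(y)-\min h)$. Let $\delta=f(x)-f^*\le s$, and let $y$ attain the minimum defining $h^r(x)$. Then $h(y)-\min h\le\delta/G$ and $\|x-y\|^2\le2r\delta/G$. Therefore

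$$\operatorname{dist}(x,X^*)\le\frac{\sqrt T\,\delta}G+\sqrt{\frac{2r\delta}G}\le D\,\frac\delta s+D\sqrt{\frac\delta s}\le2D\sqrt{\frac\delta s}.$$

This proves (ii). □

Theorem 4.3 shows that Corollary 4.1 is optimal up to absolute constants for every regular modulus, apart from the additive term $\log(\delta_0/v_0)$.

For Corollary 4.2, let $q\ge2$ and choose

$$s=2\epsilon,\qquad D=\tfrac12(s/\mu)^{1/q},\qquad T=\left\lfloor\left(\frac{MD^{1+\nu}}{10s}\right)^{\frac2{1+3\nu}}\right\rfloor .$$

If $T\ge1$, apply Theorem 4.3 with $\omega(d)=M'd^\nu$, where $M'\le M$ is chosen to produce this value of $s$. Property (ii) implies (4.13), and $T$ has order $Q\epsilon^{-\chi}$. So Corollary 4.2 is optimal in the same sense, up to the factor $C/\chi$, whenever $q\ge2$ and $q>1+\nu$.

The only other case with $q\ge2$ is $\nu=1$, $q=2$. There the order $\sqrt{M/\mu}\,\log(1/\epsilon)$ is the classical lower bound for smooth strongly convex functions [18], [20].

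## 5. CONCLUSION

A trust region test and a conjugate subgradient recurrence together suffice to reach the optimal first order rates, from nonsmooth convex problems to smooth strongly convex ones. The iterates converge without any boundedness assumption. The method needs no restarts, no line searches and no stored bundle.

The result has some limits. Growth of order $1<q<2$ is covered only when $\kappa\le(q-1)/(3q)$, at the cost of the factor $1/\kappa$. We do not obtain linear convergence under sharp growth, $q=1$. The method does not keep the finite termination of conjugate gradients on quadratics. The numerical constants were chosen to simplify the proofs, so $C$ is large, and we make no claim about practical performance.
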